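\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{model}[thm]{Model}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cum}{Cum}

\begin{document}
\title{Beyond the Template: A Sharp Threshold for Escaping Confirmation Bias in Particle Picking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cryo-electron microscopy (cryo-EM) and tomography (cryo-ET), particles are often picked with a template that is only partly correct. On pure noise, this is known to return the template. When genuine particles are present but too faint to pick, two questions have remained open: how many are needed before the data overrule the template, and whether a better algorithm would need fewer.

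We answer both in a high-dimensional Gaussian model with continuous rotations and tomographic projection. Let $d$ be the dimension of the structure, $\Lambda$ the number of candidate poses searched per genuine particle, and $2a\log\Lambda$ the signal energy that the template explains. The critical number of particles is $d^{1+o(1)}\Lambda^{\gamma(a)}$, where $\gamma(a)=\max_{0\le s\le1}s(1-a-as)$. Above it, one pass of template matching followed by an explicit reweighted average recovers the true structure. This holds even when almost every pick is pure noise and the ordinary averages of the same picks reproduce the template. Below it, no polynomial of the data of degree up to a small power of $d$ improves on the template, even in regimes where exhaustive search recovers the structure. The two bounds match for every $a>0$ in multi-target detection and cryo-ET, and for $a\ge1/6$ in cryo-EM.
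\end{abstract}

\section{Introduction}

Cryo-EM and cryo-ET reconstruct a molecule from many noisy copies whose positions and orientations are unknown. The copies must first be found. A common method correlates the data with a template, such as a homologous or predicted structure, and keeps the patches with high scores.

A patch of noise that scores highly resembles the template, so the reconstruction may only confirm what was assumed~\cite{henderson}. Balanov, Zabatani and Bendory~\cite{bzb} made this precise. For white-noise input and a growing threshold, they showed that the maximum-likelihood reconstruction from the picks converges, up to scale, to the template. They left open the case of genuine particles at low signal-to-noise ratio (SNR), and asked how the outcome depends on the SNR, the particle density, the threshold and the template mismatch. We study this case for template matching and for a broad class of competing algorithms:
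\begin{quote}
\textit{Given a partly correct template, how much data does an efficient algorithm need in order to learn something about the molecule that the template did not already contain?}
\end{quote}

\subsection{Template bias and the detection limit}

\paragraph{Structure from noise.}
The bias created by selecting pure noise is analyzed in~\cite{bzb}, and the bias created by aligning it in~\cite{efn,yinling}. Experiments show that template matching can also reveal features deleted from the template~\cite{lucas}, even for small complexes~\cite{zhang}. False discoveries in the detection of rotated templates are controlled in~\cite{waknin}. These works do not determine how much data a reconstruction needs when false picks dominate.

\paragraph{Reconstruction below the detection limit.}
Autocorrelation methods avoid picking altogether~\cite{bendory}, and their sample complexity has been studied in fixed dimension~\cite{note}. The closest high-dimensional result is due to Romanov, Bendory and Ordentlich~\cite{rbo}, from whom we take the Gaussian prior and the logarithmic scaling of the SNR. They consider cyclic shifts of a signal of energy $2r\log d$, with no template and no empty patches. For $r>1$ an exponential-time search succeeds with $d^{1+o(1)}$ samples, and for $r<1/2$ every estimator needs order $d^{2-2r}$ samples. Low-degree lower bounds are known for the related problems of clustering~\cite{egv} and group synchronization~\cite{kbk}, also without a template.

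\subsection{Main results and work structure}

Our main result, Theorem~\ref{thm:main}, is an all-or-nothing transition at an explicit number of particles $Q^\star$. Above $Q^\star$, a debiased form of template matching recovers the whole structure. Below $Q^\star$, the template itself is an asymptotically optimal low-degree estimate. To our knowledge, this is the first determination of how the sample complexity of efficient reconstruction depends on the quality of a template.

Two further results explain the transition. Proposition~\ref{prop:plain} computes the ordinary class averages when particles are present, and shows that they remain biased with unlimited data. Theorem~\ref{thm:it} shows that the data can determine the structure far below $Q^\star$, so that the obstruction there is computational.

Section~\ref{sec:prelim} introduces the model and the estimator, and Section~\ref{sec:results} states the results. Section~\ref{sec:app} specializes them to cryo-EM and cryo-ET. Section~\ref{sec:disc} discusses implications and limitations. The proofs are in the appendix.

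\section{Preliminaries and problem formulation}\label{sec:prelim}

All limits are taken as $d\to\infty$. Norms and inner products of matrices and tensors are Frobenius unless marked otherwise. We write $Z$ for a standard Gaussian variable and $\tail(t)=\mathbb{P}(Z\ge t)$.

\subsection{Poses and imaging operators}

A pose $g$ is drawn from a probability space $(\mathsf G,\nu)$, and a structure $V\in\R^d$ in this pose produces the clean patch $A_gV\in\R^n$. We normalize the matrices so that
\begin{align}\label{eq:frame}
\|A_g\|_{\rm op}\le1,\qquad \|A_g\|^2=k,\qquad \int A_g^\top A_g\,d\nu(g)=\frac kd\,I_d .
\end{align}
Thus $k$ is the effective number of coordinates measured in one patch. The overlap of two poses is $\chi(g,h)\triangleq\ip{A_g}{A_h}/k$. The first assumption says that there are effectively $L$ distinct poses.

\begin{assum}\label{as:1}
There is a constant $C_0\ge1$ such that $k,n,L\in[d^{1/C_0},d^{C_0}]$. The law of $\chi(g,h)$ for $h\sim\nu$ does not depend on $g$, and
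\begin{align}\label{eq:poses}
\nu\{h:\chi(g,h)\ge1-\varepsilon\}\ge\frac{\varepsilon^{C_0}}{C_0L}\quad(0<\varepsilon\le1),
\qquad \int\chi(g,h)^2\,d\nu(h)\le\frac{d^{o(1)}}{L}.
\end{align}
\end{assum}

The second assumption is used only for the lower bound. It limits the correlations between unaligned patches, once a small part of the structure has been filtered out.

\begin{assum}\label{as:2}
There is a sequence $N_0$ with the following property. For each fixed $\varepsilon>0$ and all large $d$, there is a symmetric matrix $0\preceq F\preceq I_d$ such that $\Tr(A_h(I-F)A_h^\top)\le\varepsilon k$ for all $h$, and
\begin{align}\label{eq:K}
\sup_g\iint|K_g(h,h')|\,d\nu(h)\,d\nu(h')\le C_\varepsilon\frac{k^2}{N_0},
\qquad K_g(h,h')\triangleq\ip{A_gFA_h^\top}{A_gFA_{h'}^\top}.
\end{align}
\end{assum}

Both assumptions hold for the three imaging models of Section~\ref{sec:app}.

\subsection{Probabilistic model for the template and the patches}

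Let $\rho\in[d^{-C_0},1/2]$ be the probability that a patch contains a particle. Then $\Lambda\triangleq L/\rho$ is the number of candidate poses searched per genuine particle, and $\log\Lambda\asymp\log d$.

\begin{model}[Faint particles and a partly correct template]\label{model}
Fix $0<a<r$, and set $\mu^2=2a\log\Lambda$ and $\lambda^2=2r\log\Lambda$. The structure is $V=u+w$, where the template $u\sim\mathcal N(0,\mu^2I_d/k)$ is known and $w\sim\mathcal N(0,(\lambda^2-\mu^2)I_d/k)$ is unknown. We observe
\begin{align}
y_i=b_iA_{g_i}V+\xi_i,\qquad i=1,\dots,N,
\end{align}
where $b_i\sim{\rm Bernoulli}(\rho)$, $g_i\sim\nu$ and $\xi_i\sim\mathcal N(0,I_n)$. The variables $u,w,b_i,g_i,\xi_i$ are independent, and $a,r,\rho$ are known. The expected number of particles is $Q\triangleq\rho N$.
\end{model}

A particle has energy about $\lambda^2$, and the correlation between template and structure is about $\sqrt{a/r}$. A correctly aligned particle scores about $\mu$ against the normalized template, while the largest of $\Lambda$ independent noise scores is about $\sqrt{2\log\Lambda}$. Hence $a=1$ is the detection limit for the template, and $r=1$ is the detection limit for the true structure.

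\subsection{Debiased template matching}

Let $x_g\triangleq A_gu/\|A_gu\|$. As in~\cite{bzb}, a patch $y$ is picked when $\ip{y}{x_g}\ge T$ for some $g$. We keep this rule and change only the averaging.

Fix an integer $J\ge4C_0^2+1$, and a smooth nondecreasing function $\eta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\begin{align}\label{eq:psi}
\psi(t)\triangleq\Big(t-\frac{d}{dt}\Big)^{2J}\eta(t-T),\qquad
\Psi(c)\triangleq\E\psi(c+Z),\qquad
\overline\Psi\triangleq\int\Psi(\mu\chi(g,h))\,d\nu(h).
\end{align}
The weight $\psi$ vanishes below $T$ and equals the Hermite polynomial ${\rm He}_{2J}$ above $T+1$. In between it takes both signs, so the marginal picks serve as a control for the others. The constant $\overline\Psi$ only sets the scale of the output.

\begin{algorithm}[h]
\caption{\texttt{Debiased Template Matching}}\label{alg}
\textbf{Input:} Template $u$, patches $y_1,\dots,y_N$, threshold $T=\theta\mu$.
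\begin{algorithmic}[1]
\State Pick the set $\mathcal A$ of patches $y$ with $\sup_g\ip{y}{x_g}\ge T$.
\State For each $y\in\mathcal A$, compute
$G(y)=\int A_g^\top\big[\psi(\ip{y}{x_g})\,y-\psi'(\ip{y}{x_g})\,x_g\big]\,d\nu(g)$.
\State \Return $\widehat V=\dfrac{d}{kQ\overline\Psi}\sum_{y\in\mathcal A}G(y)$.
\end{algorithmic}
\end{algorithm}

The integral can be evaluated to any inverse-polynomial accuracy on a grid of polynomial size (Lemma~\ref{lem:net}), so the algorithm runs in polynomial time.

\subsection{Measuring progress beyond the template}

We compare the error of an estimator with the error of the template:
\begin{align}
\risk(\widehat V)\triangleq\frac{\E\|\widehat V-V\|^2}{\E\|u-V\|^2},\qquad
\risk_D\triangleq\inf_{\deg\widehat V\le D}\risk(\widehat V).
\end{align}
The infimum is over polynomials of degree at most $D$ in the entries of \emph{all} the patches, picked or not. Their coefficients may be arbitrary measurable functions of $u$. Returning the template gives $\risk=1$, and consistent recovery means $\risk\to0$. Low-degree polynomials are a standard model of efficient estimation; see~\cite{sw} for their relation to spectral and message-passing algorithms.

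\section{Theoretical results}\label{sec:results}

\subsection{Population analysis of the picked particles}

We first describe the ordinary class averages $m_g\triangleq\E[\,y_1\mid\ip{y_1}{x_g}\ge T,\,u,V\,]$. Put $\theta^\star\triangleq(1+a)/(2a)$, which exceeds $1$ exactly when $a<1$.

\begin{proposition}[Ordinary averaging]\label{prop:plain}
Let Assumption~\ref{as:1} hold, let $\rho\to0$, and let $T=\theta\mu$ with $\theta>1$ fixed. With probability tending to one over $(u,V)$, the following hold uniformly in $g$.
\begin{enumerate}
\item If $\theta<\theta^\star$, a fraction $1-o(1)$ of the patches picked by $x_g$ are pure noise, and $\|m_g-\theta A_gu\|=o(\lambda)$.
\item If $\theta>\theta^\star$, a fraction $1-o(1)$ contain a particle, and $\|m_g-A_g(V+(\theta-1)u)\|=o(\lambda)$.
\end{enumerate}
\end{proposition}

The first case extends structure from noise to data that contain particles. In the second, the average is a hybrid of the structure and the template. Below the detection limit, raising the threshold therefore trades one bias for another. The weights~\eqref{eq:psi} remove both.

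\begin{proposition}[Exact removal of the template term]\label{prop:stein}
For every threshold $T$, unit vector $x$ and clean patch $f$, the observation $y\sim\mathcal N(f,I_n)$ satisfies
\begin{align}\label{eq:stein}
\E\big[\psi(\ip yx)\,y-\psi'(\ip yx)\,x\big]=\Psi(\ip fx)\,f,
\qquad \Psi(c)=c^{2J}\,\E\eta(c+Z-T)\ge0 .
\end{align}
\end{proposition}

The proof uses Stein's identity~\cite{stein}; related corrections of selection bias are classical~\cite{efron}. The factor $c^{2J}$ has a separate purpose. It suppresses the many genuine particles that are picked in a wrong pose. Both propositions are proved in Appendix~\ref{app:upper}.

\subsection{The sharp threshold}

Define $Q^\star\triangleq d\,\Lambda^{\gamma(a)}$, where
\begin{align}\label{eq:gamma}
\gamma(a)\triangleq\max_{0\le s\le1}s(1-a-as)=
\begin{cases}
1-2a,&0<a\le1/3,\\
(1-a)^2/(4a),&1/3\le a\le1,\\
0,&a\ge1.
\end{cases}
\end{align}

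\begin{thm}[The structure or the template]\label{thm:main}
Consider Model~\ref{model} under Assumption~\ref{as:1}, and fix $\delta>0$.
\begin{enumerate}
\item If $Q\ge d^\delta Q^\star$, there is a constant $\theta>1$ for which Algorithm~\ref{alg} satisfies $\risk(\widehat V)\to0$. When $a<1$, any $\theta$ sufficiently close to $\min\{2,\theta^\star\}$ works. Moreover, $\risk_D\to0$ whenever $D\ge d^c$ for some fixed $c>0$.
\item Let Assumption~\ref{as:2} hold as well. If $Q\le d^{-\delta}\min\{Q^\star,N_0/\rho\}$, then $\risk_D\to1$ for all $D\le d^c$, where $c=\frac1{10}\min\{\delta/2,1/C_0\}$.
\end{enumerate}
\end{thm}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. They match when $Q^\star\le N_0/\rho$, a condition checked in Section~\ref{sec:app}. The threshold does not depend on $r$: only the energy explained by the template matters.

For $a<1$, part~1 allows $\theta<\theta^\star$. If also $\rho\to0$, Proposition~\ref{prop:plain} shows that almost all picks are then noise and that their class averages reproduce the template. Algorithm~\ref{alg} recovers the true structure from these same picks.

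Part~2 also constrains what an algorithm can output. Apply it to $u+t(\widehat V-u)$ and optimize over $t\in\R$. For every square-integrable $\widehat V$ of degree at most $d^c$, this gives
\begin{align}\label{eq:uncorr}
\big(\E\ip{\widehat V-u}{V-u}\big)^2\le o(1)\;\E\|\widehat V-u\|^2\;\E\|V-u\|^2 .
\end{align}
Whatever such an algorithm adds to the template is asymptotically uncorrelated with what the template lacks. The next result, proved in Appendix~\ref{app:it}, shows that the missing information can nevertheless be present in the data.

\begin{thm}[Recovery with unlimited computation]\label{thm:it}
Let Assumption~\ref{as:1} hold, and fix $\delta>0$. If $r>1$ and $Q\ge d^{1+\delta}$, the posterior mean of $V$ satisfies $\risk\to0$.
\end{thm}

\paragraph{The mechanism.}
Up to factors $d^{o(1)}$, the number $\Lambda^{-\gamma(a)}$ is the mean posterior weight that the template alone gives to the true pose of a particle. The data thus behave like $Q\Lambda^{-\gamma(a)}$ aligned particles, of which about $d$ are needed. For weak templates the best threshold is twice the mean particle score, as in the detection of sparse mixtures~\cite{ingster,dj}.

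For the lower bound we split each patch into two channels with independent noise, a device similar to Gaussian cloning~\cite{bbh}. One channel carries the template and almost all the noise, and the algorithm may process it without restriction. The other carries the unknown part of the structure. We bound what polynomials learn from it using the cumulant inequality of Schramm and Wein~\cite{sw}, conditioning on the latent variables as in~\cite{egv}. A new estimate (Lemma~\ref{lem:cum}) controls the resulting tensors for arbitrary pose posteriors and imaging operators. This is what permits continuous rotations and projection.

\section{Applications to cryo-EM and cryo-ET}\label{sec:app}

\paragraph{Multi-target detection.}
A long measurement consists of $N$ cells of length $n=d+L-1$, where $\log L\asymp\log d$. The matrix $A_g$ places the signal in a cell at an offset $g$, uniform on $\{0,\dots,L-1\}$.

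\paragraph{Cryo-ET.}
We use a band-limited model of the kind studied in~\cite{fan}. A volume is given by $S$ radial shells of its Hartley transform (the real form of the Fourier transform), with $1\le S\le B^{O(1)}$. Each shell is a combination of real spherical harmonics of degree at most $B$, so $d=S(B+1)^2$. The pose is Haar distributed on $\mathsf{SO}(3)$, and $A_g=R_g$, where $(R_gV)(p)=V(g^{-1}p)$.

\paragraph{Cryo-EM.}
The volumes and poses are the same. By the Fourier slice theorem, the tomographic projection $\Pi$ restricts each shell to its equator. We take $A_g=\Pi R_g/\|\Pi\|_{\rm op}$. Norms on the sphere and the equator refer to the uniform probability measures.

\begin{proposition}\label{prop:models}
All three models satisfy~\eqref{eq:frame} and Assumptions~\ref{as:1} and~\ref{as:2}, with the following parameters.
\begin{center}
\begin{tabular}{lccc}
 & $k$ & number of poses & $N_0$\\\hline
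Multi-target detection & $d$ & $L$ & $dL$\\
Cryo-ET & $d$ & $L=B^3$ & $dB^3$\\
Cryo-EM & $\asymp SB$ & $L=B^3$ & $dB^2$
\end{tabular}
\end{center}
\end{proposition}

The proof is in Appendix~\ref{app:models}. Since $\gamma\le1$ always, and $\gamma(a)\le2/3$ for $a\ge1/6$, we have $Q^\star\le N_0/\rho$ in the following cases.

\begin{corollary}\label{cor}
Consider multi-target detection or cryo-ET with $a>0$, or cryo-EM with $a\ge1/6$. For every $\delta>0$ and all sufficiently small $c>0$,
\begin{align}
\lim_{d\to\infty}\risk_{d^c}=
\begin{cases}1,&Q\le d^{1-\delta}\Lambda^{\gamma(a)},\\ 0,&Q\ge d^{1+\delta}\Lambda^{\gamma(a)}.\end{cases}
\end{align}
In the second case Algorithm~\ref{alg} is consistent.
\end{corollary}

For example, take cryo-EM with $S=B$, constant $\rho$, particles with twice the energy needed for detection ($r=2$), and a template with correlation $1/2$. Then $a=1/2$. Exhaustive search needs at most $d^{1+o(1)}$ particles, while the threshold for low-degree estimators is $d^{9/8+o(1)}$ and is attained by Algorithm~\ref{alg}.

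\section{Discussion and Outlook}\label{sec:disc}

\subsection{Two forms of confirmation bias}

\paragraph{Bias from averaging.}
Above $Q^\star$, structure from noise is an artifact of how the picks are combined. It can be removed without purifying the picks, filtering the template or picking a second time.

\paragraph{Bias from limited computation.}
Below $Q^\star$, in the cases of Corollary~\ref{cor}, a low-degree reconstruction owes all its accuracy to the template, by~\eqref{eq:uncorr}. This includes methods that bypass picking by taking low-degree functions of empirical autocorrelations. What helps is more data or a better template, and~\eqref{eq:gamma} gives the rate of exchange between the two.

\subsection{Limitations and future work}

\paragraph{The lower bound.}
The bound is unconditional for polynomials of degree up to $d^c$. For general polynomial-time algorithms it is evidence of hardness, not a proof. The threshold is located up to a factor $d^{o(1)}$. For cryo-EM with $a<1/6$, we only place it between $\min\{Q^\star,dB^2/\rho\}$ and $Q^\star$.

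\paragraph{The model.}
We assume white noise of known variance, independent patches with at most one particle each, and flat spectra for $u$ and $w$. The rotational models omit shifts, the contrast transfer function and the missing wedge. Real molecules have decaying spectra, so a template may be improved one resolution shell at a time, and the transition may then be gradual. Finally, the weights~\eqref{eq:psi} were chosen for the proof. We have not optimized their constants or tested them on experimental data.

\begin{thebibliography}{99}\small
\bibitem{efn} A. Balanov, W. Huleihel, T. Bendory. Einstein from noise: Statistical analysis. arXiv:2407.05277, 2024.
\bibitem{note} A. Balanov, S. Kreymer, T. Bendory. A note on the sample complexity of multi-target detection. arXiv:2501.11980, 2025.
\bibitem{bzb} A. Balanov, A. Zabatani, T. Bendory. Structure from noise: Confirmation bias in particle picking in structural biology. arXiv:2507.03951, 2025.
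\bibitem{bendory} T. Bendory, N. Boumal, W. Leeb, E. Levin, A. Singer. Toward single particle reconstruction without particle picking: Breaking the detection limit. \emph{SIAM J. Imaging Sci.} 16, 2023.
\bibitem{bbh} M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{daixu} F. Dai, Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{devore} R. DeVore, G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{dj} D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.
\bibitem{efron} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 2011.
\bibitem{egv} B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.
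\bibitem{fan} Z. Fan, R. Lederman, Y. Sun, T. Wang, S. Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. \emph{Ann. Statist.} 52, 2024.
\bibitem{henderson} R. Henderson. Avoiding the pitfalls of single particle cryo-electron microscopy: Einstein from noise. \emph{PNAS} 110, 2013.
\bibitem{ingster} Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{kbk} A. Kireeva, A. Bandeira, D. Kunisky. Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424, 2024.
\bibitem{lucas} B. Lucas, B. Himes, N. Grigorieff. Baited reconstruction with 2D template matching for high-resolution structure determination in vitro and in vivo without template bias. \emph{eLife} 12:RP90486, 2023.
\bibitem{waknin} K. Mor Waknin, Y. Shkolnisky. Multiple testing for detecting rotated templates in Gaussian noise. arXiv:2611.39638, 2026.
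\bibitem{rbo} E. Romanov, T. Bendory, O. Ordentlich. Multi-reference alignment in high dimensions: Sample complexity and phase transition. \emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem{rv} M. Rudelson, R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{sw} T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{yinling} J. Yin, S. Ling. Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546, 2026.
\bibitem{zhang} K. Zhang, T. Grant, N. Grigorieff. Improved cryo-EM reconstruction of sub-50 kDa complexes using 2D template matching. \emph{eLife} 15:RP109790, 2026.
\end{thebibliography}

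\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:prelim} collects concentration estimates. Appendix~\ref{app:upper} analyzes template matching, Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:it} treats exhaustive search. Appendix~\ref{app:models} verifies the assumptions for the three imaging models.

\paragraph{Notations.}
We write $X\lesssim Y$ for $X\le d^{o(1)}Y$, uniformly over poses and over the regular pairs defined below. In particular, $\mu,\lambda,T\lesssim1$. Whenever a small constant $\varepsilon$ appears, we let $d\to\infty$ before $\varepsilon\to0$. Terms $o(1)$ may depend on $\varepsilon$, but constants in $O(\cdot)$ do not. Note that $\E\|u-V\|^2\asymp\lambda^2d/k$.

\section{Preliminaries}\label{app:prelim}

We use three standard facts about Gaussian tails. For $0\le t=O(\sqrt{\log d})$, we have $\tail(t+O(1))=d^{o(1)}e^{-t^2/2}$. For $t\ge1$, we have $\tail(t-O(1/t))=O(\tail(t))$. Each moment of $Z-t$, conditioned on $Z\ge t$, is bounded uniformly over $t\ge0$.

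\begin{lem}\label{lem:net}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item For $0<\varepsilon\le1$ there is a set $\mathsf G_\varepsilon$ of at most $C_0L(4/\varepsilon)^{C_0}$ poses such that every $h$ satisfies $\chi(g,h)\ge1-\varepsilon$ for some $g\in\mathsf G_\varepsilon$.
\item Let $v_1,v_2\in\R^d$ be centered and jointly Gaussian, with covariances of operator norm $O(k^{-1}\log d)$. For large $d$, with probability at least $1-\exp(-k^{1/3})$,
\[
\sup_{g,h}\big|\ip{A_gv_1}{A_hv_2}-\E\ip{A_gv_1}{A_hv_2}\big|\le k^{-1/4}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $\sqrt{1-\chi(g,h)}=\|A_g-A_h\|/\sqrt{2k}$ is a pseudometric. Take a maximal set with pairwise distances greater than $\sqrt\varepsilon$. The balls of radius $\sqrt\varepsilon/2$ around its points are disjoint, so~\eqref{eq:poses} gives part~1.

For fixed $g,h$, the inner product in part~2 is a quadratic form $\zeta^\top M\zeta$ in a standard Gaussian vector, with $\|M\|_{\rm op}=O(k^{-1}\log d)$ and $\|M\|=O(k^{-1/2}\log d)$. By the Hanson--Wright inequality~\cite{rv}, it deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/\|M\|^2,t/\|M\|_{\rm op}\})$. For $t=k^{-1/4}/2$, this is at most $2\exp(-c'k^{1/2}/\log^2d)$. Take a union bound over pairs in $\mathsf G_\varepsilon$ with $\varepsilon=d^{-10}$. The estimate extends to all pairs when $\|v_1\|,\|v_2\|\le d$, which fails with probability at most $e^{-d}$.
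\end{proof}

Call a pair $(u,V)$ \emph{regular} if, for all $g,h$, both $\ip{A_gu}{A_hu}$ and $\ip{A_gu}{A_hV}$ are within $k^{-1/4}$ of $\mu^2\chi(g,h)$, and $\ip{A_gV}{A_hV}$ is within $k^{-1/4}$ of $\lambda^2\chi(g,h)$. By Lemma~\ref{lem:net}, this fails with probability at most $3\exp(-k^{1/3})$.

For a regular pair, put $c_{gh}\triangleq\ip{x_g}{A_hV}$. Up to errors $O(k^{-1/4})$,
\begin{align}\label{eq:reg}
c_{gh}=\mu\chi(g,h),\qquad \ip{x_g}{x_h}=\chi(g,h),\qquad \|A_gV-A_hV\|^2=2\lambda^2(1-\chi(g,h)).
\end{align}
Our choice of $J$ ensures $J-1\ge2$ and $k^{-(J-1)/4}\le1/L$. Hence~\eqref{eq:poses} gives, for each fixed $j\ge J-1$,
\begin{align}\label{eq:mom}
\int\big(|c_{gh}|^j+|\ip{x_g}{x_h}|^j\big)\,d\nu\lesssim\frac1L,
\end{align}
where either pose is integrated and the other is fixed.

\section{Analysis of template matching}\label{app:upper}

Fix $\theta>1$ and $T=\theta\mu$, and write
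\begin{align}\label{eq:q}
q_0\triangleq\tail(T)=d^{o(1)}\Lambda^{-a\theta^2},\qquad
q_1\triangleq\tail(T-\mu)=d^{o(1)}\Lambda^{-a(\theta-1)^2}.
\end{align}

\begin{lem}\label{lem:pick}
Fix $0<\varepsilon\le1/2$. There is $c_\varepsilon>0$ such that, for every regular pair and every $g$,
\[
\int_{\chi<1-\varepsilon}\tail(T-c_{gh})\,d\nu(h)\le O(q_0)+d^{-c_\varepsilon}\frac{q_1}L,
\qquad
\int_{\chi\ge1-\varepsilon}\tail(T-c_{gh})\,d\nu(h)=d^{o(1)}\frac{q_1}L .
\]
\end{lem}

\begin{proof}
Where $\chi\le1/\log d$, we have $c_{gh}\le O(1/T)$, so the integrand is $O(q_0)$. The remaining poses have measure $\lesssim1/L$, by~\eqref{eq:poses} and Markov's inequality. The integrand is always $\lesssim q_1$. Where $\chi<1-\varepsilon$ it is $\lesssim\tail(T-(1-\varepsilon)\mu)$, which is smaller than $q_1$ by a power of $d$. This proves the upper bounds. For the lower bound, the set $\{\chi\ge1-1/\log d\}$ has measure $\gtrsim1/L$, and $c_{gh}=\mu-o(1)$ on it.
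\end{proof}

\subsection{Proofs of Propositions~\ref{prop:plain} and~\ref{prop:stein}}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Fix a regular pair. Given a clean patch $f$ with $c=\ip f{x_g}\le T$, the mean of a pick is $f+(T-c+O(1))x_g$, which has norm $O(\lambda)$.

An empty pick has probability $(1-\rho)q_0$. The probabilities of a misaligned pick ($\chi<1-\varepsilon$) and an aligned pick ($\chi\ge1-\varepsilon$) are $\rho$ times the two integrals in Lemma~\ref{lem:pick}. Since $\rho\to0$, misaligned picks form a vanishing fraction. By~\eqref{eq:q}, the ratio of aligned to empty picks is $d^{o(1)}q_1/(\Lambda q_0)=d^{o(1)}\Lambda^{2a(\theta-\theta^\star)}$.

Empty picks have mean $(T+O(1))x_g=\theta A_gu+o(\lambda)$. By~\eqref{eq:reg}, aligned picks have mean $A_gV+(\theta-1)A_gu+O(\sqrt\varepsilon\lambda)$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stein}]
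Write $y=f+\xi$. Gaussian integration by parts gives $\E[\psi(\ip yx)\xi]=\E[\psi'(\ip yx)]x$, which is the first identity. For $t=c+Z$ and smooth $\phi$ of polynomial growth, it also gives $\E[t\phi(t)-\phi'(t)]=c\,\E\phi(t)$. Apply this $2J$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, part 1}

Each derivative of $\psi$ satisfies $|\psi^{(j)}(t)|\le C_j(1+|t|)^{2J}\mathbf 1_{t\ge T}$. In particular $G(y)=0$ for unpicked patches, so $\widehat V$ is a sum over all $N$ patches. In Steps 1 and 2 we condition on a regular pair $(u,V)$, which makes the summands i.i.d.

\paragraph{Step 1: The mean.}
By~\eqref{eq:stein},
\[
\E G(y_1)=\rho\int A_g^\top\Big[\int\Psi(c_{gh})A_hV\,d\nu(h)\Big]d\nu(g),
\qquad
c^{2J}\tail(T+1-c)\le\Psi(c)\le c^{2J}\tail(T-c).
\]
Restricting the definition of $\overline\Psi$ to $\{\chi\ge1-1/\log d\}$ shows that $\overline\Psi\gtrsim q_1/L$.

Fix $\varepsilon\le1/2$. By~\eqref{eq:mom} and~\eqref{eq:poses}, the integrals of $\Psi(c_{gh})$ and of $\Psi(\mu\chi)$ over $\{\chi<1-\varepsilon\}$ are $\lesssim\tail(T-(1-\varepsilon)\mu)/L$, and hence are $o(\overline\Psi)$. On $[\mu/3,\mu+1]$ we have
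\[
|\Psi'(c)/\Psi(c)|\le 2J/c+O\big(\tail(T-c)/\tail(T+1-c)\big)\lesssim1 .
\]
Thus, on $\{\chi\ge1-\varepsilon\}$, \eqref{eq:reg} gives $\Psi(c_{gh})=(1+o(1))\Psi(\mu\chi)$ and $\|A_hV-A_gV\|=O(\sqrt\varepsilon\lambda)$. Letting $\varepsilon\to0$, the inner integral equals $\overline\Psi\,(A_gV+e_g)$ with $\sup_g\|e_g\|=o(\lambda)$.

By~\eqref{eq:frame} and the Cauchy--Schwarz inequality, $\|\int A_g^\top e_g\,d\nu\|^2\le(k/d)\int\|e_g\|^2d\nu$. Therefore
\begin{align}\label{eq:bias}
\|\E\widehat V-V\|^2=\frac{d^2}{k^2}\Big\|\int A_g^\top e_g\,d\nu\Big\|^2=o(\lambda^2d/k).
\end{align}

\paragraph{Step 2: The variance.}
Condition also on the clean patch $f$, which is $0$ or some $A_hV$. Put $c_g=\ip f{x_g}$, $Z_g=\ip\xi{x_g}$ and $\phi_g=\psi(c_g+\cdot)$. Then $G(f+\xi)=\int G_g[\phi_g]\,d\nu(g)$, where
\[
G_g[\phi]\triangleq\phi(Z_g)A_g^\top f+H_g[\phi],\qquad
H_g[\phi]\triangleq\phi(Z_g)A_g^\top\xi-\phi'(Z_g)A_g^\top x_g .
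\]
For vector fields $U,\tilde U$, two Gaussian integrations by parts give
\[
\E\big[(\ip U\xi-{\rm div}\,U)(\ip{\tilde U}\xi-{\rm div}\,\tilde U)\big]=\E\ip U{\tilde U}+\E\Tr(\nabla U\,\nabla\tilde U).
\]
Apply this to corresponding columns of $\phi(Z_g)A_g$ and $\tilde\phi(Z_{g'})A_{g'}$, and sum over the columns:
\begin{align}\label{eq:cov}
\E\ip{H_g[\phi]}{H_{g'}[\tilde\phi]}
=\ip{A_g}{A_{g'}}\,\E[\phi(Z_g)\tilde\phi(Z_{g'})]
+\ip{A_{g'}^\top x_g}{A_g^\top x_{g'}}\,\E[\phi'(Z_g)\tilde\phi'(Z_{g'})].
\end{align}
The two coefficients are at most $k$ and $1$ in absolute value, and $\|f\|^2\le k$ for large $d$. With $\|\phi\|_*^2\triangleq\E\phi(Z)^2+\E\phi'(Z)^2$, we obtain $\E\|G_g[\phi]\|^2\le4k\|\phi\|_*^2$.

Split $\phi_g=\phi_g^-+\phi_g^+$ into its Hermite components of degree less than $J$ and at least $J$. For $j<J$, differentiating the formula for $\Psi$ in~\eqref{eq:stein} gives
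\[
|\E\phi_g(Z){\rm He}_j(Z)|=|\Psi^{(j)}(c_g)|\lesssim|c_g|^Jq_1 .
\]
So $\phi_g^-=0$ if $f=0$. Otherwise, Minkowski's inequality and~\eqref{eq:mom} give
\[
\E\Big\|\int G_g[\phi_g^-]\,d\nu\Big\|^2\lesssim k(q_1/L)^2 .
\]
For the other component, use $\E[{\rm He}_i(Z_g){\rm He}_j(Z_{g'})]=\mathbf 1_{i=j}\,j!\,\ip{x_g}{x_{g'}}^j$. For $\phi=\phi_g^+$ and $\tilde\phi=\phi_{g'}^+$, it bounds both expectations on the right of~\eqref{eq:cov} by $|\ip{x_g}{x_{g'}}|^{J-1}\|\phi_g\|_*\|\phi_{g'}\|_*$. Treating the two terms of $G_g$ separately and using~\eqref{eq:mom},
\[
\E\Big\|\int G_g[\phi_g^+]\,d\nu\Big\|^2
\le6k\iint|\ip{x_g}{x_{g'}}|^{J-1}\,\frac{\|\phi_g\|_*^2+\|\phi_{g'}\|_*^2}2\,d\nu\,d\nu
\lesssim\frac kL\int\|\phi_g\|_*^2\,d\nu .
\]
The bounds on $\psi$ and $\psi'$ give $\|\phi_g\|_*^2\lesssim\tail(T-c_g)$. Averaging over $f$ with Lemma~\ref{lem:pick}, we get $\E\|G(y_1)\|^2\lesssim(k/L)(q_0+\rho q_1/L)$. Since $\overline\Psi\gtrsim q_1/L$ and $N=Q/\rho$,
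\begin{align}\label{eq:var}
\E\|\widehat V-\E\widehat V\|^2
\lesssim\frac dk\cdot\frac dQ\Big(\frac{\Lambda q_0}{q_1^2}+\frac1{q_1}\Big)
\lesssim\frac dk\cdot\frac{d\Lambda^{\Delta(\theta)}}Q,
\end{align}
where $\Delta(\theta)\triangleq\max\{1-a\theta^2+2a(\theta-1)^2,\ a(\theta-1)^2\}$.

\paragraph{Step 3: Choice of the threshold.}
Direct substitution gives $\Delta(2)=\gamma(a)$ for $a\le1/3$, $\Delta(\theta^\star)=\gamma(a)$ for $1/3\le a<1$, and $\Delta(1)=0$ for $a\ge1$. The function $\Delta$ is continuous and $\Lambda\le d^{2C_0}$. Hence every $\theta>1$ close enough to the relevant point satisfies $d\Lambda^{\Delta(\theta)}\le d^{\delta/2}Q^\star$. By~\eqref{eq:bias} and~\eqref{eq:var}, regular pairs contribute $o(1)$ to $\risk$.

Unconditionally, $\E\|\widehat V-V\|^4\le d^{O(1)}$, because $\|G(y)\|=O((1+\|y\|)^{2J+1})$ and $\rho\overline\Psi\ge d^{-O(1)}$. By the Cauchy--Schwarz inequality, irregular pairs also contribute $o(1)$. Thus $\risk(\widehat V)\to0$.

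\paragraph{Step 4: A polynomial version.}
Let $D=\lfloor d^c\rfloor$ and $t_0=D^{2/3}$. Jackson's theorem~\cite[Ch.~7]{devore} states that a $C^j$ function $\phi$ on $[-t_0,t_0]$ is uniformly within $C_j(t_0/D)^j\|\phi^{(j)}\|_\infty$ of a polynomial of degree less than $D$, for $D>j+1$. Given any constant $C_1$, a large fixed $j$ therefore yields such a polynomial $p$ with $|p-\psi|\le d^{-C_1}$ on $[-t_0,t_0]$. Outside this interval, the extremal property of Chebyshev polynomials gives
\[
|p(t)|\le O(t_0^{2J})(2|t|/t_0)^D\le O(t_0^{2J})\exp(2t^2D^{-1/3}).
\]
Given $(u,b_1,g_1)$, the score $t=\ip{y_1}{x_g}$ is Gaussian, with variance at most $2$ and mean at most $\|A_{g_1}u\|$ in absolute value. By Gaussian concentration of this norm, $\mathbb P(|t|>s)\le Ce^{-s^2/C}$ for $s\ge4\mu$. Hence $\|p(t)-\psi(t)\|_{L^4}\le2d^{-C_1}$ for large $d$, uniformly in $g$.

Approximate $\psi'$ in the same way, substitute both polynomials into $G$, and sum over all patches. The resulting estimator has degree at most $D$ and differs from $\widehat V$ by $d^{O(1)-C_1}$ in $L^2$. Taking $C_1$ large gives $\risk_D\to0$. \qed

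\section{The low-degree lower bound}\label{app:lower}

\subsection{A cumulant bound for arbitrary pose distributions}

We use the following form of~\cite[Theorem~2.2]{sw}. Let $Y=X+\xi$, where $\xi$ is standard Gaussian and independent of $(z,X)$, and all moments are finite. Then every polynomial map $P$ of degree at most $D$ satisfies
\begin{align}\label{eq:sw}
\E\|P(Y)-z\|^2\ge\E\|z\|^2-\sum_{q=0}^D\frac1{q!}\,\big\|\Cum(z,\underbrace{X,\dots,X}_q)\big\|^2 ,
\end{align}
where $\Cum$ is the tensor of joint cumulants. The theorem is stated there for a scalar function of $X$. We apply it to each coordinate of $\E[z\mid X]$, which has the same correlations with polynomials of $Y$, and the same joint cumulants with $X$, as $z$.

\begin{lem}\label{lem:cum}
Assume~\eqref{eq:frame} and $0\preceq F\preceq I$. Let $M_1,\dots,M_N$ be independent random matrices with arbitrary laws on $\{0\}\cup\{A_g:g\in\mathsf G\}$, and let $M_i'$ be independent copies. Let $Y_i=M_iz+\xi_i$, where $z\sim\mathcal N(0,\tau^2F)$ and the standard Gaussian vectors $\xi_i$ are independent of each other and of the matrices. Put
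\[
W\triangleq\max\Big\{k,\ \sup_g\sum_{i=1}^N\E\big|\ip{A_gFM_i^\top}{A_gFM_i'^\top}\big|\Big\},\qquad
\beta\triangleq(D+1)^8\tau^4W .
\]
If $\beta\le1/2$, every $P$ of degree at most $D$ satisfies $\E\|P(Y)-z\|^2\ge\E\|z\|^2-2\beta d/k$.
\end{lem}

\begin{proof}
Let $X_i=M_iz$. By~\eqref{eq:frame},
\[
\|\Cum(z,X,\dots,X)\|^2=\frac dk\int\|\Cum(A_gz,X,\dots,X)\|^2\,d\nu(g).
\]
We show that the integrand is zero for even $q$, and at most $\beta^m$ for $q=2m-1\le D$. The lemma then follows from~\eqref{eq:sw}. Fix $g$, and set $M_0=A_g$, $X_0=M_0z$ and $i_0=0$.

\paragraph{Step 1: Expansion into connected graphs.}
The law of total cumulance~\cite[Lemma~2.3]{egv} expresses a joint cumulant as a sum over partitions of its arguments. Each term is the joint cumulant of the conditional cumulants of the blocks. Given the matrices, the $X_i$ are centered and jointly Gaussian, so only blocks of size two contribute. Hence the cumulant vanishes for even $q$, and for $q=2m-1$,
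\begin{align}\label{eq:pair}
\Cum(X_{i_0},X_{i_1},\dots,X_{i_q})=\tau^{2m}\sum_\pi\Cum\big(M_{i_s}FM_{i_t}^\top:\{s,t\}\in\pi\big).
\end{align}
Here $i_1,\dots,i_q\in\{1,\dots,N\}$, and $\pi$ runs over pairings of $\{0,\dots,q\}$.

Associate with each term the multigraph on the vertex set $\{i_0,\dots,i_q\}$ with edges $\{i_s,i_t\}$, $\{s,t\}\in\pi$. If it is disconnected, the arguments split into two independent families, and the term vanishes. Otherwise, expand the term into moments:
\[
\sum_\sigma(-1)^{|\sigma|-1}(|\sigma|-1)!\ \E\bigotimes_{C\in\sigma}\ \bigotimes_{\{s,t\}\in C}M_{i_s}^{(C)}FM_{i_t}^{(C)\top}.
\]
Here $\sigma$ runs over partitions of the $m$ edges, and each block $C$ uses its own independent copy of the matrices.

Group the tuples $(i_1,\dots,i_q)$ by their pattern of equalities. The full cumulant tensor is then $\tau^{2m}$ times a linear combination of arrays $\mathcal S$, one for each choice of pairing, pattern and $\sigma$ with a connected graph. The array $\mathcal S$ lists the displayed expectations over all tuples with that pattern. There are at most $(q+1)^m$ pairings and $(q+1)^{2m}$ patterns, and $\sum_\sigma(|\sigma|-1)!\le m^m$. So the coefficients have total absolute value at most $(q+1)^{4m}$. It remains to prove $\|\mathcal S\|^2\le W^m$.

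\paragraph{Step 2: Each edge costs at most $W$.}
By connectivity, we can order the edges so that each has an \emph{old} endpoint, meaning the vertex $0$ or an endpoint of an earlier edge. For $0\le j\le m$, freeze arbitrary values of the patch indices and of the matrices $M_i^{(C)}$ that occur in the first $j$ edges. Let $\mathcal S_j$ be the array, over the remaining patch indices, of conditional expectations of the tensor product of the last $m-j$ edge matrices. Thus $\mathcal S_0=\mathcal S$ and $\mathcal S_m=1$. We show by downward induction that $\|\mathcal S_j\|^2\le W^{m-j}$ for all frozen values.

Up to transposition, edge $j+1$ carries a matrix $MF\tilde M^\top$, with $M$ at an old endpoint. If $M$ is not yet frozen, $\mathcal S_j$ is an average over $M$. By convexity of the squared norm, we may freeze $M$ too. There are two cases.

If the other endpoint is also old, we may freeze $\tilde M$ for the same reason. The array is then $MF\tilde M^\top\otimes\mathcal S_{j+1}$, and $\|MF\tilde M^\top\|^2\le k\le W$.

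If the other endpoint is new, the array is a direct sum over its patch index $i$, with summands $\E[MFM_i^\top\otimes\mathcal S_{j+1}(i,M_i)]$. Its squared norm is
\[
\sum_i\E\Big[\ip{MFM_i^\top}{MFM_i'^\top}\,\ip{\mathcal S_{j+1}(i,M_i)}{\mathcal S_{j+1}(i,M_i')}\Big]\le W\cdot W^{m-j-1},
\]
because $M$ is $0$ or one of the matrices $A_h$. This completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, part 2}

Fix a small $\varepsilon>0$ and take $F$ from Assumption~\ref{as:2}. Averaging the trace condition over $h$ gives $\Tr F\ge(1-\varepsilon)d$.

\paragraph{Step 1: Two channels.}
Let $\tau_0^2=(\lambda^2-\mu^2)/k$. Write $w=w'+w''$, with independent Gaussian summands of covariances $\tau_0^2(I-F)$ and $\tau_0^2F$. Write $\xi_i=\sqrt{1-\varepsilon}\,\xi_i'+\sqrt\varepsilon\,\xi_i''$, with independent standard Gaussian vectors. With $v=u+w'$ and $M_i=b_iA_{g_i}$, we have $y_i=y_i'+y_i''$, where
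\[
y_i'=M_iv+\sqrt{1-\varepsilon}\,\xi_i',\qquad y_i''=M_iw''+\sqrt\varepsilon\,\xi_i'' .
\]
Condition on $(u,w',y_1',\dots,y_N')$. For any estimator $\widehat V$ of degree at most $D$, the difference $\widehat V-v$ becomes a polynomial of degree at most $D$ in $y''$, and its target is $V-v=w''$. The vectors $w''$ and $\xi_i''$ keep their laws and remain independent of the matrices.

The $M_i$ are conditionally independent. To write their laws, put
\[
z_h=\frac{A_hv}{\sqrt{1-\varepsilon}},\qquad
\ell_h(\zeta)=e^{\ip{z_h}\zeta-\|z_h\|^2/2},\qquad
\Omega(\zeta)=1-\rho+\rho\int\ell_h(\zeta)\,d\nu(h).
\]
Patch $i$ contains a particle in pose $h$ with conditional density $p_i(h)=\rho\ell_h(\zeta_i)/\Omega(\zeta_i)$ relative to $\nu$, where $\zeta_i=y_i'/\sqrt{1-\varepsilon}$. Lemma~\ref{lem:cum} therefore applies to $y''/\sqrt\varepsilon$, with $\tau^2=\tau_0^2/\varepsilon$ and $W=\max\{k,\sup_gW_g\}$, where
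\[
W_g=\sum_{i=1}^N\iint p_i(h)p_i(h')\,|K_g(h,h')|\,d\nu(h)\,d\nu(h').
\]

\paragraph{Step 2: Moments of the pose posterior.}
By the trace condition and the Cauchy--Schwarz inequality, $\E\ip{A_hv}{A_{h'}v}$ is within $\varepsilon\lambda^2$ of $\mu^2\chi(h,h')$. So Lemma~\ref{lem:net} shows that, with probability $1-o(1)$,
\begin{align}\label{eq:zz}
\ip{z_h}{z_{h'}}=\mu^2\chi(h,h')+O(\varepsilon\log d)\qquad\text{for all }h,h'.
\end{align}
In Steps 2 and 3, fix such a $v$ and take expectations over $y'$. Let $\E_0$ denote expectation over a standard Gaussian $\zeta$. The $\zeta_i$ are i.i.d., with density $\Omega\ge1/2$ relative to this law. Hence
\begin{align}\label{eq:far}
\E[p_i(h)p_i(h')]=\rho^2\,\E_0\frac{\ell_h\ell_{h'}}\Omega\le2\rho^2e^{\ip{z_h}{z_{h'}}}\le\rho^2d^{O(\varepsilon)}
\qquad\text{if }\chi(h,h')\le\varepsilon .
\end{align}

For nearby poses we need a better lower bound on $\Omega$. Fix $h$ and let $U=\{h':\chi(h,h')\ge1-\varepsilon\}$, so that $\nu(U)\gtrsim1/L$. Let $\bar z$ and $\bar\omega$ be the averages of $z_{h'}$ and $\|z_{h'}\|^2$ over $U$. Jensen's inequality gives $\Omega\ge\rho\nu(U)e^{\ip{\bar z}\zeta-\bar\omega/2}$. Take the geometric mean of this bound and $\Omega\ge1/2$, with weights $1-s$ and $s$, where $s\in[0,1]$. A Gaussian integral then yields
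\[
\E p_i(h)^2\le\frac{2\rho^2}{(\rho\nu(U))^{1-s}}
\exp\Big(\tfrac12\|2z_h-(1-s)\bar z\|^2-\|z_h\|^2+\tfrac{1-s}2\,\bar\omega\Big).
\]
Any two poses in $U$ have overlap at least $1-4\varepsilon$. By~\eqref{eq:zz}, the exponent is $\mu^2s(1+s)/2+O(\varepsilon\log d)$. The prefactor is $\lesssim\rho L\Lambda^{-s}$. Optimizing over $s$ as in~\eqref{eq:gamma}, and using the Cauchy--Schwarz inequality, we obtain
\begin{align}\label{eq:near}
\E[p_i(h)p_i(h')]\le d^{O(\varepsilon)}\rho L\Lambda^{-\gamma(a)}\qquad\text{for all }h,h'.
\end{align}

\paragraph{Step 3: Bounding $W$.}
We have $2|K_g(h,h')|\le K_g(h,h)+K_g(h',h')$. By~\eqref{eq:frame}, $\int K_g(h,h)\,d\nu(h)=(k/d)\|A_gF\|^2\le k^2/d$. Also $\nu\{h':\chi(h,h')>\varepsilon\}\lesssim1/L$. Thus the integral of $|K_g|$ over $\{\chi>\varepsilon\}$ is $\lesssim k^2/(dL)$. Use~\eqref{eq:near} on this set, and~\eqref{eq:far} with~\eqref{eq:K} on its complement:
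\[
\E W_g\le d^{O(\varepsilon)}k^2\Big(\frac Q{Q^\star}+\frac{\rho Q}{N_0}\Big)\le k^2d^{-\delta/2},
\]
provided that $\varepsilon$ is small enough.

The variable $W_g$ is a sum of independent terms in $[0,k]$, so $\E e^{W_g/k}\le e^{2\E W_g/k}$. Therefore $W_g\le2k^2d^{-\delta/2}+k\log^2d$, except with probability $e^{-\log^2d}$. Moreover, $|W_g-W_{g'}|\le2N\sqrt k\,\|A_g-A_{g'}\|$ and $N\le d^{O(1)}$. A union bound over a grid of polynomial size from Lemma~\ref{lem:net} gives, with probability $1-o(1)$,
\[
W\le2k^2d^{-\delta/2}+2k\log^2d .
\]

\paragraph{Step 4: Conclusion.}
On this event $\tau^4W\lesssim d^{-\delta/2}+k^{-1}\lesssim d^{-10c}$, so $\beta\lesssim d^{-2c}$ for $D\le d^c$. By Lemma~\ref{lem:cum}, the conditional mean squared error of $\widehat V$ is at least
\[
\tau_0^2\Tr F-2\varepsilon\beta d/k\ge(1-\varepsilon-o(1))\,\E\|w\|^2 .
\]
On the complementary event the error is nonnegative. Hence $\liminf\risk_D\ge1-\varepsilon$. Since $\varepsilon$ is arbitrary and the template has risk $1$, we conclude that $\risk_D\to1$. \qed

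\section{Proof of Theorem~\ref{thm:it}}\label{app:it}

For each $u$, the posterior mean minimizes the conditional risk. It therefore suffices to construct, for each small $\varepsilon$, an estimator with limiting risk $O(\sqrt\varepsilon)$. As in~\cite{rbo}, we search over a net.

Fix $\varepsilon$ with $(1-3\varepsilon)^2r>1$. By~\eqref{eq:frame}, the set $\mathcal V=\{v:(u,v)\text{ is regular}\}$ lies in the ball $\|v\|^2\le2\lambda^2d/k$. It has a $1$-net $\mathcal V_0\subset\mathcal V$ of size $\exp(O(d\log d))$. Say that $v$ \emph{picks} $y$ if $\ip y{A_gv}\ge(1-2\varepsilon)\lambda^2$ for some $g\in\mathsf G_\varepsilon$. Output the element $\hat v\in\mathcal V_0$ that picks the most patches, or $0$ if $\mathcal V$ is empty. Condition on a regular pair $(u,V)$, and let $\pi(v)$ be the probability that $v$ picks $y_1$.

\paragraph{Step 1: Pick probabilities.}
Some $v_0\in\mathcal V_0$ is within distance $1$ of $V$. For each $h$ there is $g\in\mathsf G_\varepsilon$ with $\ip{A_hV}{A_gv_0}\ge(1-\varepsilon-o(1))\lambda^2$. The noise in this score has standard deviation $O(\lambda)$. So $\pi(v_0)\ge(1-o(1))\rho$.

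Now take any $v\in\mathcal V_0$ and any $g$, and let $U=\{h:\ip{A_hV}{A_gv}\ge\varepsilon\lambda^2\}$. If $\nu(U)>0$, the average of $A_hV$ over $U$ has norm at least $(1-o(1))\varepsilon\lambda$. By regularity, the average of $\chi$ over $U\times U$ is then at least $\varepsilon^2/2$. By the Cauchy--Schwarz inequality and~\eqref{eq:poses}, this average is $\lesssim(L\nu(U))^{-1/2}$. Thus $\nu(U)\lesssim1/L$.

Let $\mathsf H_v$ be the set of $h$ such that $\ip{A_hV}{A_gv}\ge(1-3\varepsilon)\lambda^2$ for some $g\in\mathsf G_\varepsilon$. A union bound over $\mathsf G_\varepsilon$ gives
\[
\pi(v)\le\rho\,\nu(\mathsf H_v)+d^{o(1)}L\Big[\tail((1-3\varepsilon)\lambda)+\frac\rho L\tail(\varepsilon\lambda)\Big]
=\rho\big(\nu(\mathsf H_v)+o(1)\big).
\]
By Bernstein's inequality, each count is within $\varepsilon Q$ of its mean, except with probability $2e^{-c\varepsilon^2Q}$. Since $Q\ge d^{1+\delta}$, this holds for all of $\mathcal V_0$ with probability $1-o(1)$. Comparing $\hat v$ with $v_0$ then gives $\nu(\mathsf H_{\hat v})\ge1-3\varepsilon$.

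\paragraph{Step 2: The template fixes the alignment.}
Let $h\in\mathsf H_{\hat v}$, with witness $g$. Then $\|A_g\hat v-A_hV\|^2\le7\varepsilon\lambda^2$. Regularity of $(u,V)$ and $(u,\hat v)$ gives
\[
\mu^2(1-\chi(g,h))=\ip{A_hu}{A_hV-A_g\hat v}+o(1)=O(\sqrt\varepsilon\mu\lambda).
\]
Hence $\|A_g\hat v-A_h\hat v\|^2=O(\sqrt\varepsilon\lambda^2)$, and so $\|A_h(\hat v-V)\|^2=O(\sqrt\varepsilon\lambda^2)$. For the remaining poses this quantity is $O(\lambda^2)$. Integrating with~\eqref{eq:frame} yields $\|\hat v-V\|^2=O(\sqrt\varepsilon\lambda^2d/k)$.

The exceptional events have probability $o(1)$. They contribute $o(1)$ to the risk, because $\|\hat v\|^4$ and $\E\|V\|^4$ are $O(\lambda^4d^2/k^2)$. \qed

\section{Proof of Proposition~\ref{prop:models}}\label{app:models}

\paragraph{Multi-target detection.}
Here $A_g^\top A_g=I$ and $\chi(g,h)=\mathbf 1_{g=h}$, which gives~\eqref{eq:frame} and Assumption~\ref{as:1}. With $F=I$, we have $K_g(h,h')=d\,\mathbf 1_{h=h'}$. Its integral is $d/L=k^2/(dL)$.

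\paragraph{Facts common to the rotational models.}
In both models $\chi(g,h)$ depends only on $hg^{-1}$, so its law does not depend on $g$. If $hg^{-1}$ has rotation angle $t$, then $\|R_g-R_h\|_{\rm op}\le Bt$. Hence $\|A_g-A_h\|\le\sqrt k\,Bt$ and $1-\chi\le B^2t^2/2$. The angle has Haar density $(2/\pi)\sin^2(t/2)$ on $[0,\pi]$. So $\nu\{\chi\ge1-\varepsilon\}\ge c\,\varepsilon^{3/2}B^{-3}$, which is the first bound in~\eqref{eq:poses}.

Choose a smooth function $\varphi:\R\to[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[\varepsilon/4,1-\varepsilon/4]$. Let $F$ multiply the harmonics of degree $\ell$ by $\varphi_\ell\triangleq\varphi(\ell/B)$. Since $F$ commutes with rotations, $\Tr(A_h(I-F)A_h^\top)$ does not depend on $h$. By~\eqref{eq:frame}, verified below, it equals $(k/d)\Tr(I-F)\le\varepsilon k$ for large $B$.

\paragraph{Cryo-ET.}
The matrices are orthogonal, so~\eqref{eq:frame} holds with $k=d$. The characters $\chi_\ell(t)=\sin((\ell+\frac12)t)/\sin(t/2)$ are orthonormal, and $\chi=(B+1)^{-2}\sum_{\ell\le B}\chi_\ell$. Thus $\int\chi^2d\nu=(B+1)^{-3}$.

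Next, $K_g(h,h')=S\sum_\ell\varphi_\ell^2\chi_\ell(t)$, where $t$ is the angle between $h$ and $h'$. Three summations by parts give $|\sum_\ell\varphi_\ell^2e^{i\ell t}|\le C_\varepsilon B(1+Bt)^{-3}$ on $[0,\pi]$. Therefore
\[
\iint|K_g|\,d\nu\,d\nu\le C_\varepsilon S\int_0^\pi\frac{Bt}{(1+Bt)^3}\,dt\le C_\varepsilon\frac SB\le C_\varepsilon\frac{k^2}{dB^3}.
\]

\paragraph{Cryo-EM.}
Let $\Pi_\ell$ be the restriction of $\Pi$ to the harmonics of degree $\ell$ in one shell, and let $P_\ell$ be the Legendre polynomial. By the addition theorem, $\Pi_\ell\Pi_\ell^\top$ is convolution on the equator with
\[
(2\ell+1)P_\ell(\cos t)=(2\ell+1)\sum_{j=0}^\ell\alpha_j\alpha_{\ell-j}e^{i(\ell-2j)t},
\qquad\alpha_j=4^{-j}\binom{2j}j\le(j+1)^{-1/2}.
\]
The eigenvalue of $\Pi\Pi^\top$ at frequency $\pm m$ is therefore
\[
\sum_{j:\,m+2j\le B}(2m+4j+1)\alpha_j\alpha_{m+j}\le4\sqrt{B+1}\sum_{j\le B}(j+1)^{-1/2}\le8(B+1).
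\]
The $2B+1$ eigenvalues in one shell sum to $(B+1)^2$. Hence $\|\Pi\|_{\rm op}^2\asymp B$ and $k=d/\|\Pi\|_{\rm op}^2\asymp SB$. A randomly rotated point of the equator is uniform on the sphere, so $\int\|\Pi R_gV\|^2d\nu=\|V\|^2$. This proves~\eqref{eq:frame}.

Writing $R^{(\ell)}$ for the representation of degree $\ell$, we have $\chi(g,h)=(B+1)^{-2}\sum_\ell\Tr(\Pi_\ell^\top\Pi_\ell R^{(\ell)}_{hg^{-1}})$. Schur orthogonality gives the second bound in~\eqref{eq:poses}:
\[
\int\chi^2d\nu=\frac1{(B+1)^4}\sum_{\ell\le B}\frac{\|\Pi_\ell^\top\Pi_\ell\|^2}{2\ell+1}
\le\frac1{(B+1)^4}\sum_{\ell\le B}\sum_{j=0}^\ell\frac{2\ell+1}{(j+1)(\ell-j+1)}=O\Big(\frac{\log B}{B^3}\Big).
\]

Finally, let $\kappa=\sum_\ell\varphi_\ell(2\ell+1)P_\ell$. On each shell, $A_gFA_h^\top$ is the integral operator on the equator with kernel $\|\Pi\|_{\rm op}^{-2}\kappa(\ip{g^{-1}p}{h^{-1}p'})$. Thus
\[
K_g(h,h')=\frac S{\|\Pi\|_{\rm op}^4}\iint\kappa(\ip{g^{-1}p}{h^{-1}p'})\,\kappa(\ip{g^{-1}p}{h'^{-1}p'})\,dp\,dp'.
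\]
The points $h^{-1}p'$ and $h'^{-1}p'$ are independent and uniform on the sphere. So $\iint|K_g|\,d\nu\,d\nu=O(SB^{-2}\|\kappa\|_1^2)$, where $\|\kappa\|_1=\frac12\int_{-1}^1|\kappa|$.

By Fej\'er's theorem~\cite[Section~2.4]{daixu}, the second-order Ces\`aro sums $\sigma_j=\sum_{\ell\le j}\binom{j-\ell+2}2(2\ell+1)P_\ell$ are nonnegative on $[-1,1]$. Consequently $\|\sigma_j\|_1=\binom{j+2}2$. Three summations by parts give
\[
\kappa=\sum_{j=0}^B(\varphi_j-3\varphi_{j+1}+3\varphi_{j+2}-\varphi_{j+3})\,\sigma_j .
\]
Each coefficient is at most $C_\varepsilon B^{-3}$ in absolute value, so $\|\kappa\|_1\le C_\varepsilon'$. Since $S/B^2\asymp k^2/(dB^2)$, this proves~\eqref{eq:K} with $N_0=dB^2$. \qed

\end{document}
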